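\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb R}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mWin}{\mathbf{W}^{\mathrm{in}}}
\newcommand{\mWout}{\mathbf{W}^{\mathrm{out}}}
\newcommand{\mcW}{\mathcal W}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf\large Synaptic balancing without strong convexity: one inequality proves that the balanced network exists, is unique, and is globally exponentially stable}
\author{Claude}
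\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synaptic balancing, due to Stock, Harvey, Ocko and Ganguli, is a local plasticity rule that lowers the noise sensitivity of a recurrent network and leaves its input-output map unchanged. Their main theorem says that in a strongly connected network the rule converges exponentially to a unique, optimal, balanced state. We give a short proof of this theorem for all power-law costs and any number of connected components. A single elementary inequality, applied once to the initial costs and once to the equilibrium costs, yields existence, uniqueness and stability. The argument uses no second derivatives, eigenvalues or convergence theorems from convex optimization. It also gives slightly more than the original: the distance to equilibrium decays with prefactor one, at a rate common to all initial conditions.
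\end{abstract}

\section{Introduction}

A circuit that continually adjusts its own synapses needs some guarantee that the adjustments will settle. Stock, Harvey, Ocko and Ganguli \cite{stock} supplied such a guarantee for synaptic balancing, a rule in which each neuron rescales its incoming and outgoing weights until their total costs agree. They showed that in a strongly connected network: (1) a balanced state exists, and minimizes sensitivity to noise among all rescalings of the network; (2) this state is unique once the overall scale is fixed; and (3) it is globally exponentially stable \cite[Prop.~3 and App.~B]{stock}. Our contribution is a proof that obtains all three facts from one inequality.

The key idea is to discard some of the synapses. The cost of a synapse is an exponential function of the rescaling parameters, and the exponential flattens out on the left. The proof in \cite{stock}, which is the shortest previous proof of (1)--(3) known to us, deals with this by showing that trajectories stay in a compact box. It then identifies the Hessian of the cost with a graph Laplacian, passes to reduced coordinates, bounds the curvature on the box through the Courant--Fischer theorem and continuity of eigenvalues, and invokes the theory of strongly convex functions. We simply drop every term that lies on the flat side of the exponential. The remaining terms suffice, because a nonconstant function on a strongly connected network must decrease across some synapse.

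Parts of the theorem are classical. The criterion for existence and uniqueness of a balanced rescaling belongs to the theory of matrix balancing \cite{osborne,hooi,eaves}, and much is known about the speed of Osborne's discrete iteration for computing it \cite{ostrovsky,altschuler}. Related discrete schemes have been developed for artificial neural networks \cite{enorm,saul,baldi}. In continuous time, Haiden, Katzarkov, Kontsevich and Pandit \cite{hkkp} study the differential equation considered here, in the wider setting of quiver representations and with an emphasis on its divergent solutions. Needham and Shonkwiler \cite{needham} balance graphs by a different gradient flow.

Our tools also have precedents. The one-sided energy in Lemma~\ref{lem:poincare} is that of Yoshida's nonlinear Laplacian for digraphs \cite{yoshida}, and lower bounds on it are known as directed Poincar\'e inequalities \cite{fei}. An estimate of the form \eqref{eq:secant} is called a restricted secant inequality, a known substitute for strong convexity \cite{zhangyin}. What we add is the observation that the first implies the second, globally, for synaptic balancing. The proofs below rely on none of the cited results.

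\subsection{Outline of this paper}

In \S\ref{sec:model} we recall the network and the learning rule. In \S\ref{sec:main} we state and prove the theorem. In \S\ref{sec:rate}, which the proof does not need, we make the rate explicit and compare it with what strong convexity provides. The routine check that rescaling preserves the task is given in \S\ref{sec:task}.

\section{Noise sensitivity reduces to a sum of exponentials}
\label{sec:model}

All definitions in this section, and Prop.~\ref{prop:task}, are from \cite{stock}.

\subsection{Network model and rescaling symmetry}

A weight configuration $\mcW=(\mWin,\mJ,\mWout)$ drives $N$ neurons according to
\begin{align}
\label{eq:network}
\tau\dot\vx=-\vx+\mJ\phi(\vx)+\mWin\vu,\qquad \vx(0)=0,\qquad \vy=\mWout\vx .
\end{align}
The nonlinearity acts entrywise and satisfies $\phi(\alpha x)=\alpha\phi(x)$ for $\alpha>0$. Writing $\langle\cdot\rangle$ for the average over the states visited during a task, the sensitivity of the network is
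\[
S=\big\langle\|-\mI+\mJ\,\diag\{\phi'(\vx)\}\|_F^2\big\rangle ,
\]
and its robustness is $S^{-1}$. For $\vh\in\reals^N$ and $\mH=\diag\{\vh\}$, let
\[
\pi_\vh(\mcW)=(e^{-\mH}\mWin,\;e^{-\mH}\mJ e^{\mH},\;\mWout e^{\mH}).
\]
We fix a configuration $\mcW^0$. The configurations $\pi_\vh(\mcW^0)$ form its task-preserving manifold.

\begin{proposition}
\label{prop:task}
The input-output map, the quantities $\sigma_j^2=\langle\phi'(x_j)^2\rangle$, and the difference $S-\sum_{ij}\sigma_j^2J_{ij}^2$ are all constant on the task-preserving manifold.
\end{proposition}

The proof is in \S\ref{sec:task}.

\subsection{The learning rule}

Give each weight a power-law cost $c_{ij}=\alpha_{ij}|J_{ij}|^p$, where $\alpha_{ij}\ge0$ and $p>0$ are fixed. On the task-preserving manifold, the costs and their total are
\begin{align}
\label{eq:cost}
c_{ij}(\vh)=c^0_{ij}\,e^{p(h_j-h_i)},\qquad C(\vh)=\sum_{ij}c_{ij}(\vh).
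\end{align}
By Prop.~\ref{prop:task}, the choice $\alpha_{ij}=\sigma_j^2$, $p=2$ makes $C$ equal to $S$ up to an additive constant. We call this choice the robustness cost.

Synaptic balancing is the gradient flow
\begin{align}
\label{eq:flow}
\dot\vh=\vg(\vh)=-\frac1p\nabla C(\vh),\qquad\text{that is,}\qquad g_k=\sum_jc_{kj}-\sum_ic_{ik}.
\end{align}
Any other descent rate only rescales time. Started from $\vh(0)=0$, the flow is equivalent to the local rule
\[
\dot J_{ij}=J_{ij}(g_j-g_i),\qquad \dot W^{\mathrm{in}}_{ik}=-W^{\mathrm{in}}_{ik}g_i,\qquad \dot W^{\mathrm{out}}_{kj}=W^{\mathrm{out}}_{kj}g_j ,
\]
since integrating this rule gives $\mcW(t)=\pi_{\vh(t)}(\mcW^0)$ with $\vh(t)=\int_0^t\vg$. We call $\vh$ balanced if $\vg(\vh)=0$.

We say there is a synapse $j\to i$ if $c^0_{ij}>0$, or equivalently if $c_{ij}(\vh)>0$ for every $\vh$. Components are the connected components of this graph with directions ignored. A component is strongly connected if each of its neurons reaches every other along a directed path. Let
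\[
V=\{\vv\in\reals^N:\ \vv\text{ sums to zero on each component}\}.
\]
Its orthogonal complement $V^\perp$ consists of the vectors that are constant on each component, and adding such a vector to $\vh$ changes no cost. We assume $V\ne\{0\}$, as otherwise every $\vh$ is balanced and there is nothing to prove.

Collecting the terms of \eqref{eq:flow} by synapse gives, for all $\vv,\vh\in\reals^N$,
\begin{align}
\label{eq:parts}
\vv^T\vg(\vh)=-\sum_{ij}c_{ij}(\vh)\,(v_j-v_i).
\end{align}
The right side vanishes for $\vv\in V^\perp$. Hence $\vg(\vh)\in V$, and a trajectory that starts in $V$ stays there.

\section{One inequality gives existence, uniqueness and stability}
\label{sec:main}

Write $s_+=\max(s,0)$, and let $\|\cdot\|$ be the Euclidean norm. Strong connectedness enters the proof only through the following lemma.

\begin{lemma}
\label{lem:poincare}
Suppose every component is strongly connected, and let $\mA=(a_{ij})$ be a nonnegative matrix with $a_{ij}>0$ on every synapse $j\to i$. Then there is a constant $\kappa(\mA)>0$ such that
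\begin{align}
\label{eq:poincare}
\sum_{ij}a_{ij}\,(v_j-v_i)_+^2\ \ge\ \kappa(\mA)\,\|\vv\|^2\qquad\text{for all }\vv\in V.
\end{align}
\end{lemma}

\begin{proof}
If the sum vanishes, then $\vv$ is nondecreasing along every directed path. It is therefore constant on each component, and so it is zero. Thus the sum has a positive minimum $\kappa(\mA)$ on the unit sphere of $V$. Both sides of \eqref{eq:poincare} are homogeneous of degree two.
\end{proof}

The next proposition is the main theorem of \cite{stock}, together with the extension to several components and the converse given in its Appendix~B.

\begin{proposition}[Stability of synaptic balancing]
\label{prop:main}
If every component is strongly connected, then $V$ contains exactly one balanced point $\vh^*$, and this point minimizes $C$ over $\reals^N$. Every solution of \eqref{eq:flow} with $\vh(0)\in V$ exists for all $t\ge0$ and satisfies
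\begin{align}
\label{eq:decay}
\|\vh(t)-\vh^*\|\le e^{-\lambda t}\,\|\vh(0)-\vh^*\|,\qquad \lambda=p\,\kappa(\mC^*)>0,
\end{align}
where $\mC^*$ is the matrix of costs $c^*_{ij}=c_{ij}(\vh^*)$. Conversely, if some $\vh$ is balanced, and in particular if $C$ has a minimizer, then every component is strongly connected.
\end{proposition}

\begin{proof}
\emph{Existence.} Since $e^s\ge s_+^2/2$, Lemma~\ref{lem:poincare} applied to $\mC^0=(c^0_{ij})$ gives $C(\vh)\ge\frac12p^2\kappa(\mC^0)\|\vh\|^2$ on $V$. So $C$ attains its minimum over $V$ at some $\vh^*$. As $C$ is unchanged by shifts in $V^\perp$, this point minimizes $C$ over $\reals^N$, and hence $\vg(\vh^*)=0$.

\emph{Uniqueness and stability.} For $\vh\in V$, put $\vv=\vh-\vh^*$ and $d_{ij}=v_j-v_i$, so that $c_{ij}(\vh)=c^*_{ij}e^{pd_{ij}}$. For every real $d$ we have $(e^{pd}-1)d\ge p\,d_+^2$: for $d\ge0$ because $e^{pd}-1\ge pd$, and for $d<0$ because both factors on the left are negative. By \eqref{eq:parts} and Lemma~\ref{lem:poincare} applied to $\mC^*$,
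\begin{align}
\label{eq:secant}
\vv^T\vg(\vh)=\vv^T\big(\vg(\vh)-\vg(\vh^*)\big)
=-\sum_{ij}c^*_{ij}\,(e^{pd_{ij}}-1)\,d_{ij}
\le-p\sum_{ij}c^*_{ij}\,(d_{ij})_+^2
\le-\lambda\|\vv\|^2 .
\end{align}
If $\vh$ is balanced, this forces $\vv=0$, which is uniqueness. Along a trajectory it says that $\frac{d}{dt}\|\vv\|^2\le-2\lambda\|\vv\|^2$. This gives \eqref{eq:decay} for as long as the solution exists. The solution is therefore bounded, and so exists for all $t\ge0$.

\emph{Converse} (the standard cut argument). Let $\vh$ be balanced, and let $R$ consist of a neuron $m$ and all neurons reachable from it. No synapse leaves $R$, so \eqref{eq:parts} with $\vv$ the indicator of $R$ reads $0=\sum_{i\in R,\,j\notin R}c_{ij}(\vh)$. Thus no synapse enters $R$ either, and $R$ is the whole component of $m$. Since $m$ was arbitrary, every component is strongly connected.
\end{proof}

The consequences for the network can now be read off, assuming strongly connected components. Each nonzero weight at time $t$ equals its limiting value times one of $e^{v_j-v_i}$, $e^{-v_i}$ or $e^{v_j}$, so all weights converge exponentially. By Prop.~\ref{prop:task}, the input-output map never changes. Under the robustness cost, $\dot S=\dot C=-2\|\vg\|^2$, so the sensitivity decreases whenever the network is unbalanced, and it converges to its global minimum on the task-preserving manifold. Finally, starting outside $V$ only shifts the trajectory and its limit by a fixed vector of $V^\perp$.

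\section{The rate is explicit and does not depend on the starting point}
\label{sec:rate}

\subsection{A bound in terms of the network diameter}

The constant in Lemma~\ref{lem:poincare} can be estimated by the path argument that is standard for undirected graphs \cite{mohar}. Let $D$ be the greatest directed distance between two neurons of the same component, and let $c^*_{\min}$ be the least equilibrium cost of a synapse between distinct neurons.

\begin{proposition}
\label{prop:rate}
The rate in \eqref{eq:decay} satisfies $\lambda\ge 4p\,c^*_{\min}/(ND)$.
\end{proposition}

\begin{proof}
Let $\vv\in V$, and let $a$ and $b$ be its least and greatest values on a component $K$. Since $\vv$ has mean zero on $K$,
\[
\sum_{i\in K}v_i^2\le\sum_{i\in K}\Big(v_i-\frac{a+b}2\Big)^2\le\frac N4(b-a)^2 .
\]
Take a shortest directed path from a neuron with value $b$ to a neuron with value $a$. The differences $v_j-v_i$ over its at most $D$ synapses $j\to i$ sum to $b-a$. By Cauchy--Schwarz,
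\[
(b-a)^2\le D\sum_{\text{path}}(v_j-v_i)_+^2\le\frac D{c^*_{\min}}\sum_{i,j\in K}c^*_{ij}\,(v_j-v_i)_+^2 .
\]
Combining the two displays and summing over components gives $\kappa(\mC^*)\ge4c^*_{\min}/(ND)$.
\end{proof}

On a directed ring of $N\ge3$ neurons with unit costs, this gives $\lambda\ge4p/(N(N-1))$. The linearized flow there is $\dot v_k=p(v_{k-1}-2v_k+v_{k+1})$, whose slowest mode in $V$ decays at the rate $4p\sin^2(\pi/N)\le4p\pi^2/N^2$. On rings, then, discarding synapses loses at most a factor of $\pi^2$.

\subsection{The cost is not strongly convex on all of $V$}

The rate obtained in \cite{stock} comes from a lower bound on the curvature of $C$ over a sublevel set, and so depends on the initial cost. No positive lower bound holds on all of $V$ in general. For the three-neuron ring,
\[
C(\vh)=e^{p(h_1-h_2)}+e^{p(h_2-h_3)}+e^{p(h_3-h_1)},
\]
the second derivative at $\vh=(s,-s,0)$ in the direction $(1,1,-2)$ is $18p^2e^{-ps}$, which tends to zero as $s\to\infty$. Inequality \eqref{eq:secant} avoids this difficulty because it compares each point only with the equilibrium. Its constant depends on $p$ and $\mC^*$ alone, and is therefore the same throughout the task-preserving manifold.

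\section{Summary}

We proved that synaptic balancing has a unique, optimal and globally exponentially stable equilibrium exactly when every component of the network is strongly connected. The proof keeps only those synapses across which a given vector decreases, and Lemma~\ref{lem:poincare} shows that these already control the vector. Applied to the initial costs, the lemma shows that the total cost has a minimizer. Applied to the costs at that minimizer, it shows that the distance to it decays exponentially from every starting point.

\appendix

\section{Rescaling preserves the task and the gains}
\label{sec:task}

For completeness we include the verification of Prop.~\ref{prop:task}, which follows \cite{stock}.

\begin{proof}
A homogeneous $\phi$ is linear on each half-line. It is therefore Lipschitz, and solutions of \eqref{eq:network} are unique. Let $\vx^0$ be the solution for $\mcW^0$, and put $\vx=e^{-\mH}\vx^0$. Multiplying the equation for $\vx^0$ by $e^{-\mH}$ and using $\phi(\vx^0)=e^{\mH}\phi(\vx)$ shows that $\vx$ is the solution for $\pi_\vh(\mcW^0)$ with the same input. The factors $e^{\mH}$ and $e^{-\mH}$ cancel in the readout, so the outputs agree.

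The gain $\phi'(x_j)$ depends only on the sign of $x_j$, with any fixed convention at zero, and rescaling preserves that sign. Hence $\mu_j=\langle\phi'(x_j)\rangle$ and $\sigma_j^2$ do not depend on $\vh$. Expanding the Frobenius norm gives
\[
S-\sum_{ij}\sigma_j^2J_{ij}^2=N-2\sum_j\mu_jJ_{jj},
\]
and the right side is constant because $\pi_\vh$ fixes the diagonal of $\mJ$.
\end{proof}

\end{document}
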